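# THE CRITICAL DIMENSION FOR SIMULTANEOUS SECOND DERIVATIVES OF CONVEX FUNCTIONS AND SADDLE FUNCTIONS, WITH AN EXTENSION TO ALL ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal mappings of $m$ closed proper convex functions on $\mathbb R^n$ are simultaneously differentiable almost everywhere, and at such parameters the functions have second-order epi-derivatives. We determine how small a set can be if it contains such a parameter for every choice of the functions. For $m\ge2$ the infimum of the Hausdorff dimensions of these sets is $\min\{n,\lceil m(n+1)/(m+2)\rceil\}$, and the same holds for saddle functions. This is the case $p=2$ of a theorem on mappings from $\mathbb R^n$ to $\mathbb R^m$ with Lipschitz derivatives of order $p-1$: the critical dimension is the least codimension of a subspace on which $m$ generic complex forms of degree $p$ vanish. Sets of exactly the critical dimension are not treated. The proof also yields the dimension bound conjectured by Arroyo-Rabasa, De Philippis, Hirsch and Rindler for measures satisfying a homogeneous system with constant coefficients.

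**Keywords:** epi-derivatives, saddle functions, proximal mappings, sensitivity analysis, universal differentiability sets, Hausdorff dimension

## 1. Introduction

Second derivatives enter convex optimization as rates of change of optimal solutions. Rockafellar [1] made this precise without smoothness assumptions. A closed proper convex function is twice epi-differentiable exactly where its subgradient multifunction is proto-differentiable, and there is a parallel theorem for saddle functions. When the graph of the multifunction is parameterized by $z=x+v$, the property becomes directional differentiability of the proximal mapping, which is a Lipschitz gradient. It therefore holds for almost every $z$; see [2].

This says nothing about a set of parameters of measure zero. We ask how thin a set can be and still contain, for any $m$ problems depending on the same parameter, a point at which all $m$ solutions can be differentiated.

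The corresponding question for first derivatives has a long history. Preiss [3] found null sets in the plane containing a point of differentiability of every real Lipschitz function. Doré and Maleva [4] obtained compact examples of dimension one. Preiss and Speight [5] treated Lipschitz mappings into $\mathbb R^m$ for $m<n$, with sets of dimension arbitrarily close to $m$. For results in the opposite direction see Alberti, Csörnyei and Preiss [6], and the theorem announced by Csörnyei and Jones that is discussed in [5]. These results do not settle the matter for gradients. The symmetry of second derivatives reduces the ways in which a mapping can be made to oscillate.

Another line of work concerns measures that satisfy differential equations. De Philippis and Rindler [7] described their singular parts. Arroyo-Rabasa, De Philippis, Hirsch and Rindler [8] proved dimension estimates when the symbol has no nontrivial zero on some subspace. They conjectured a stronger bound, governed by the subspaces on which the symbol vanishes identically. Ayoush [9] improved their estimates in certain cases. The gap can be wide, since a real cubic form has a nontrivial zero in every plane but need not vanish on any plane.

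We answer the question for derivatives of every order. Call $N\subset\mathbb R^n$ *universal* if every $F:\mathbb R^n\to\mathbb R^m$ with $D^{p-1}F$ Lipschitz is $p$ times differentiable somewhere in $N$. We prove that the infimum of the Hausdorff dimensions of universal sets is
$$k=\min\Big\{j\in\{1,\dots,n\}\ \Big|\ j(n-j)\ge m\tbinom{n-j+p-1}{p}\Big\},\tag{1.1}$$
except that $k=\lceil n/2\rceil$ when $(m,p)=(1,2)$. For $p=1$ this is $\min\{m,n\}$, and we claim no novelty in that case. For $p=2$ and $m\ge2$ it is the number in the abstract. For $p=3$ and $m=1$, the codimension $n-k$ is asymptotic to $\sqrt{6n}$.

The upper bound is proved in §3. Its ingredients are doubling product measures, maximal functions and the perturbed maximization of a derivative. They are due to Preiss and Speight [5], building on [3], [10] and [11]. We adapt them to derivatives confined to a space of symmetric tensors.

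The lower bound is the main part of the paper. In §4 we prove an $L^2$ estimate for positive solutions of systems with constant coefficients. In §5 it gives the bound conjectured in [8] and, by duality, a way of changing $D^pF$ near any set of dimension less than $k$. These changes must be repeated indefinitely while $D^pF$ stays bounded, which is arranged in §6 through a game played on a convex body. Convex functions and saddle functions are treated in §7. We leave open whether a universal set can have dimension exactly $k$ when $k<n$.

## 2. Forms and the Critical Dimension.

Fix positive integers $n,m,p$. Let $\mathcal E$ be the space of symmetric $p$-linear mappings from $(\mathbb R^n)^p$ to $\mathbb R^m$. We identify $M\in\mathcal E$ with the $m$-tuple of forms $M(\xi)=M(\xi,\dots,\xi)$, so that $\langle M,D^pu\rangle=\sum_lM_l(\partial)u_l$. Tensors carry the euclidean norm and balls $B(x,r)$ are closed. Hausdorff dimension, measure and content are written $\dim$, $\mathcal H^s$ and $\mathcal H^s_\infty$.

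Let $C^{p-1,1}$ denote the class of $C^{p-1}$ mappings $F:\mathbb R^n\to\mathbb R^m$ with $D^{p-1}F$ Lipschitz. Such an $F$ is *$p$ times differentiable* at $x$ if $D^{p-1}F$ is differentiable there. It is *singular* at $x$ if, for some $h$, the quotient
$$[D^{p-1}F(x+th)-D^{p-1}F(x)]/t$$
has no limit as $t\downarrow0$. A closed convex constraint on the values of $D^pF$, imposed almost everywhere on an open set, passes to locally uniform limits of sequences with uniformly bounded derivatives of order $p$. We use this without further comment.

**Definition 2.1.** For $0\le j\le n$, let $\mathcal M_j$ consist of the $M\in\mathcal E$ that vanish on some subspace of codimension $j$. Let $k=k(n,m,p)$ be the least $j$ for which $\mathcal M_j$ has an interior point.

Each $\mathcal M_j$ is closed, semialgebraic and invariant under multiplication by scalars. Since $\mathcal M_0=\{0\}$ and $\mathcal M_n=\mathcal E$, we have $1\le k\le n$.

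**Proposition 2.2.** *The number $k$ is given by (1.1), except that $k(n,1,2)=\lceil n/2\rceil$.*

**Proof.** Let $1\le j<n$ and $e=n-j$. The set $\mathcal M_j$ is the image of $(T,M)\mapsto M\circ T$, where $T$ is invertible and $M$ vanishes on a fixed $e$-dimensional subspace. By Sard's theorem it has an interior point exactly when the differential of this polynomial mapping is somewhere surjective. That condition is the same over $\mathbb R$ and $\mathbb C$. Over $\mathbb C$ it says that a generic $m$-tuple vanishes on some $e$-dimensional subspace.

For $p=1$ this happens exactly when $j\ge m$. For $p\ge2$, by [12, Théorème 2.1], it happens exactly when
$$je\ge m\tbinom{e+p-1}{p}\quad\text{and}\quad j\ge e+m-1.$$
If $p\ge3$, the first inequality gives $j\ge m(e+1)(e+2)/6\ge me$ and so implies the second. If $p=2$, the first reads $j\ge m(e+1)/2$ and implies the second when $m\ge2$. For $(m,p)=(1,2)$ the two together say $j\ge e$. $\square$

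**Theorem 2.3.** *(a) For every $s>k$ there is a $G_\delta$ set $N$ with $\mathcal H^s(N)=0$ such that, for each $F\in C^{p-1,1}$, the points of $N$ where $F$ is $p$ times differentiable are dense in $\mathbb R^n$.*

*(b) For every set $E\subset\mathbb R^n$ with $\dim E<k$, some $F\in C^{p-1,1}$ is singular at every point of $E$.*

Part (a) is proved in §3 and part (b) in §§4–6.

## 3. Small Universal Sets.

Fix $s>k$ and $\alpha\in(0,1/3]$. Let $\nu$ be the measure on $\mathbb R$ that gives mass one to each interval $[i,i+1)$ and divides the mass of each triadic subinterval among its thirds in the proportions $\alpha,1-2\alpha,\alpha$. By induction, adjacent triadic intervals of equal length have masses in ratio at most $1/\alpha$. Hence $\nu$ is doubling.

By the law of large numbers, $\mathcal L^k\times\nu^{n-k}$ is carried by a set of dimension $k+(n-k)h/\log3$, where $h$ is the entropy of the three proportions. Take $\alpha$ so small that this is less than $s$. Apply a countable dense set of rotations to this measure and to $\mathbb R^k\times\{0\}$. We obtain a countable family of pairs $(\mu,V)$, with $\mu$ invariant under translations in $V$. Choose open sets $U_j$, $j\ge0$, such that $N=\bigcap U_j$ carries every $\mu$ and $\mathcal H^s(N)=0$.

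For some $\omega$, all these measures and Lebesgue measure satisfy
$$\mu(B(y,2r))\le C\delta^{-\omega}\mu(B(z,\delta r))\qquad(z\in B(y,r),\ 0<\delta\le1).$$
Put $a=1/(\omega+1)$, $b=2/a$ and $q=b^2$.

On the interior of $B(y,r)$ let $\sigma(z)=1-|z-y|/r$. Write $\mathrm E^\mu_{y,r}$ for the mean over this ball with respect to $\sigma^qd\mu$, omitting $\mu$ for Lebesgue measure. For $g\ge0$, let $g^*(z)$ be the supremum of the ordinary $\mu$-means of $g$ over the balls $B(z,\rho)$ with $\rho\le\sigma(z)r/2$.

In the next two statements $u$ is a 2-Lipschitz mapping from $\mathbb R^n$ to a euclidean space. Its derivative $D_Vu$ along $V$ exists $\mu$-almost everywhere by Fubini's theorem. We put
$$\Delta(y)=\sup_{h\ne0}|u(y+h)-u(y)|/|h|.$$

**Lemma 3.1.** *Let $(\mu,V)$ belong to the family or be $(\mathcal L^n,\mathbb R^n)$.*

*(a) If the $\mu$-mean of $|D_Vu|$ over $B(y,2r)$ is at most $t$, then $|u(z')-u(z)|\le Ct^ar$ for $z,z'\in B(y,r)$ with $z'-z\in V$. Also $|\mathrm E_{y,r}D_Vu|\le Ct^a$.*

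*(b) $\mathrm E^\mu_{y,r}\sigma^{-q}\le C$ and $\mathrm E^\mu_{y,r}(g^*)^2\le C\,\mathrm E^\mu_{y,r}g^2$.*

*(c) $\mathrm E_{y,r}\Delta^q\le C\big(\Delta(y)^q+\mathrm E_{y,r}|Du|^2\big)$.*

**Proof.** For (a), integrate $D_Vu$ along the translates of $[z,z']$ that start in $B(z,\delta r)$, and average with respect to $\mu$. Invariance and doubling give $|u(z')-u(z)|\le4\delta r+C\delta^{-\omega}tr$. Take $\delta=\min\{1,t^a\}$; we may assume $t$ bounded, since $D_Vu$ is. The second assertion follows by integrating by parts on each plane parallel to $V$, after subtracting a constant from $u$ on that plane.

The first inequality in (b) is doubling. On the balls defining $g^*(z)$ we have $\sigma\ge\sigma(z)/2$. So $\sigma^{q/2}g^*$ is at most a constant times the maximal function of $\sigma^{q/2}g$, and the $L^2$ maximal theorem applies.

For (c), take $g=|Du|$. If $|h|\le\sigma(z)r/4$, part (a) bounds $|u(z+h)-u(z)|/|h|$ by $Cg^*(z)^a$. Otherwise comparison with $u(y)$ bounds it by $9\Delta(y)/\sigma(z)$. Since $g^*$ is bounded and $aq\ge2$, part (b) gives (c). $\square$

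**Proposition 3.2.** *Given $\Lambda$, there is $c>0$, and for each $\varepsilon\in(0,1)$ there are $\eta,\gamma>0$, with the following property. Let $(\mu,V)$ belong to the family, let $\psi$ be a linear functional of norm at most $\Lambda$, and put*
$$G=\psi(D_Vu)+\tfrac12|Du|^2-c\Delta^q.$$
*Suppose $\Delta(x)\le\eta$, $r>0$, and $U\supset N$ is open. Then either $G>\gamma$ on a subset of $B(x,r)$ of positive Lebesgue measure, or $G>-\varepsilon$ on such a subset of $B(x,r)\cap U$.*

**Proof.** For small $c$, Lemma 3.1(c) gives, for every ball,
$$\mathrm E_{y,\rho}G\ge\psi(\mathrm E_{y,\rho}D_Vu)+\tfrac14\mathrm E_{y,\rho}|Du|^2-Cc\Delta(y)^q.\tag{3.1}$$
We first choose $y$. Form $\sigma$ and $g^*$ from $B(x,r)$, $\mu$ and $g=|D_Vu|$, and set $t=g^*+\eta/\sigma$. Lemma 3.1(b) gives $\mathrm E^\mu_{x,r}t^2\le C(\mathrm E^\mu_{x,r}g^2+\eta^2)$. Integration by parts along $V$ gives $|\mathrm E^\mu_{x,r}D_Vu|\le C\eta$. Hence there is a point $y\in N$ interior to $B(x,r)$, which is a $\mu$-Lebesgue point of $D_Vu$ with value $T$, such that
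$$\psi(T)+\tfrac14|T|^2\ge c_1t^2-C\eta.\tag{3.2}$$
Here $c_1>0$ is a constant, and from now on $t=t(y)$ and $\Delta=\Delta(y)\le2$. We choose a large constant $C_2$, then $c$, and then $\eta$.

*Case 1: $\Delta\ge\varepsilon$ and $\Delta^b\ge C_2t^a$.* For large $C_2$ this forces $33t<\Delta/2$. Take $h\ne0$ with $|u(y+h)-u(y)|\ge\Delta|h|/2$. Then $|h|<\sigma(y)r/16$, because otherwise the left side is at most $\eta(|h|+2r)\le33t|h|$.

Let $\rho=4|h|$. Lemma 3.1(a) for $\mu$ gives $|\mathrm E_{y,\rho}D_Vu|\le Ct^a$. The same lemma for Lebesgue measure on $B(y,|h|)$ gives $\mathrm E_{y,\rho}|Du|^2\ge c_3\Delta^b$. For $C_2$ large and $c$ small, the right side of (3.1) is at least $c_3\Delta^b/8$. The first alternative holds with $\gamma=c_3\varepsilon^b/9$.

*Case 2: otherwise.* Now $\Delta^q\le\varepsilon+C_2^bt^2$. Lemma 3.1(a), applied after subtracting the linear mapping $T$, shows that $\mathrm E_{y,\rho}D_Vu\to T$ as $\rho\downarrow0$. By (3.1), (3.2) and Jensen's inequality,
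$$\liminf_{\rho\downarrow0}\mathrm E_{y,\rho}G\ge(c_1-CcC_2^b)t^2-C\eta-Cc\varepsilon>-\varepsilon$$
for small $c$ and $\eta$. Small balls about $y$ lie in $B(x,r)\cap U$, so the second alternative holds. $\square$

**Proof of Theorem 2.3(a).** Put $f=D^{p-1}F$ and normalize so that $|Df|\le1$ almost everywhere. Let $\Omega$ be the set where $Df$ exists and $|Df|\le1$. Choose $M_0$ with $B(M_0,4)\subset\mathcal M_k$. We use functions on $\mathcal E$ of the form
$$\Phi_j(A)=\langle M_0,A\rangle+|A|^2-\sum_{i=1}^j2^{-i-1}|A-A^{(i)}|^2,\qquad|A^{(i)}|\le1.$$
If $|A|\le1$, then $M=\nabla\Phi_j(A)$ lies in $B(M_0,4)$, and
$$\Phi_j(A')-\Phi_j(A)\ge\langle M,A'-A\rangle+\tfrac12|A'-A|^2.\tag{3.3}$$
Let $c$ correspond to $\Lambda=p(|M_0|+4)$ in Proposition 3.2.

Fix $x_0\in\Omega$ and $r_0>0$. A *chain* consists of points $x_0,\dots,x_l\in\Omega$ and positive radii with $|x_i-x_{i-1}|\le r_i\le r_{i-1}/2$. Put $A_i=Df(x_i)$ and
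$$\delta_i=\sup_{0<|h|\le3r_i}\frac{|f(x_i+h)-f(x_i)-A_{i-1}h|}{|h|},\qquad W_j=\Phi_j(A_l)-c\sum_{i=1}^l\delta_i^q.$$

*Claim: for each $\varepsilon\in(0,1)$, a chain can be extended until its last ball $B(x_l,r_l)$ lies in $U_j$, without $W_j$ ever falling more than $3\varepsilon$ below its initial value.*

Let $x$ be the last point, $A=Df(x)$ and $M=\nabla\Phi_j(A)$. Take $r\le r_l/2$ so small that $|f(x+h)-f(x)-Ah|\le\eta|h|$ for $|h|\le4r$. Let $u$ be $f-A(\cdot)$ composed with the projection onto $B(x,4r)$. Then $\Delta(x)\le\eta$.

Since $M\in\mathcal M_k$, some pair in the family is such that the restriction of $M$ to $V^\perp$ has norm at most $\min\{\varepsilon,\gamma\}/4$. For $B\in\mathcal E$, replace the arguments of $B$ one at a time by their projections on $V^\perp$. By symmetry, each change depends only on $B|_V$, the restriction of one argument to $V$. This gives a functional $\psi$ of norm at most $\Lambda$ with
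$$|\langle M,B\rangle-\psi(B|_V)|\le\tfrac12\min\{\varepsilon,\gamma\}\qquad(|B|\le2).$$
By (3.3), appending $x'\in\Omega\cap B(x,r)$ with radius $r$ changes $W_j$ by at least $G(x')-\frac12\min\{\varepsilon,\gamma\}$. So we can either gain $\gamma/2$, or enter $U_j$ with a loss of at most $2\varepsilon$. As $W_j$ is bounded above, repetition leads to the second outcome. Appending the last point once more with a very small radius proves the claim.

Start from the chain $\pi_0=(x_0)$ and a number $\kappa_0<W_0(\pi_0)$. Suppose $\pi_j$, $\Phi_j$ and $\kappa_j<W_j(\pi_j)$ are given. Let $\mathcal C_j$ consist of the extensions of $\pi_j$ for which $W_j>\kappa_j$ at every stage from $\pi_j$ on. Set
$$\kappa_{j+1}=\max\{\kappa_j,\ \sup\nolimits_{\mathcal C_j}W_j-8^{-j}\}.$$
Choose a member of $\mathcal C_j$ with $W_j>\kappa_{j+1}$. By the claim it extends to a longer $\pi_{j+1}\in\mathcal C_j$ with $W_j>\kappa_{j+1}$ and last ball in $U_j$. Take its last derivative as $A^{(j+1)}$.

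Then $\mathcal C_{j+1}\subset\mathcal C_j$, and the last derivative $A$ of any member of $\mathcal C_{j+1}$ satisfies $2^{-j-2}|A-A^{(j+1)}|^2\le8^{-j}$. Along the resulting infinite chain, $A_i$ therefore converges. Also $\sum\delta_i^q<\infty$, because $W_0>\kappa_0$ throughout. The points converge to some $x\in N\cap B(x_0,r_0)$. For $r_{i+1}<|h|\le r_i$ we have $|x-x_i|\le2|h|$, whence
$$|f(x+h)-f(x)-A_{i-1}h|\le5\delta_i|h|.$$
Thus $f$ is differentiable at $x$. $\square$

## 4. Positive Solutions of Systems with Constant Coefficients.

Fix an integer $d$ with $0\le d<n$, and a compact set $\mathcal K\subset\mathcal E$ no member of which vanishes on a subspace of dimension $d+1$. Constants in this section are uniform in $M\in\mathcal K$. Put
$$Z_\rho=\{\xi\mid|M(\xi)|\le\rho(\rho+|\xi|)^{p-1}\}.$$
These sets increase with $\rho$ and satisfy $Z_\rho=\rho Z_1$ and $Z_\rho+B(0,\rho)\subset Z_{C_0\rho}$ for some $C_0\ge1$.

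On a subspace $H$ of dimension $j$, fix a positive radial Schwartz function $\varphi$ whose spectrum, meaning the support of its Fourier transform, lies in the unit ball. Let $w=\varphi*(1+|\cdot|)^{-n-1}$. Then $w$ has spectrum in the unit ball and is comparable to $(1+|\cdot|)^{-n-1}$. Write $\varphi_r=r^{-j}\varphi(\cdot/r)$, and likewise $w_r$. We have $w_{r'}*w_r\le Cw_r$ for $r'\le r$.

Let $S(j,b)$ be the assertion that
$$\|\mu*\varphi_{1/R}\|_{L^2(H)}\le CR^{b/2}\|\mu\|\qquad(R\ge1)$$
for all $H$ of dimension $j$ and all finite positive measures $\mu$ on $H$ with spectrum in $Z_1$. Young's inequality gives $S(j,j)$.

By scaling, $S(j,b)$ has the following consequence. Suppose $r'\le r$, the spectrum of $\mu$ lies in $Z_{C_0/r}$, and $h\ge0$ varies by at most a fixed factor over distances $r'$. Then $h\le Ch*\varphi_{r'/C_0}$, and so
$$\int h\,d\mu\le C(r/r')^{b/2}r^{-j/2}\|h\|_2\|\mu\|.\tag{4.1}$$

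**Lemma 4.1.** *Let $\mu$ be as in $S(j,b)$, let $\nu\ge0$ be integrable on $H$, and put $\nu_r=\nu*w_r$ and $I(r)=\int\sqrt{\nu_r}\,d\mu$. Let $0<r'\le r\le1$.*

*(a) If $S(j,b)$ holds, then $I(r')\le C(r/r')^{b/2}I(r)$.*

*(b) Suppose $S(j-1,b')$ holds and, for some unit vector $v\in H$, every $\zeta$ in the spectrum of $\nu$ with $|\zeta|\le1/r'$ satisfies $|v\cdot\zeta|\le C_1/r$. Then $I(r')\le C(r/r')^{b'/2}I(r)$, with $C$ independent of $r,r'$ and $v$.*

**Proof.** For $y\in H$ let
$$\mu_y=\varphi((\cdot-y)/r)\,\mu,\qquad h_y^2=w((\cdot-y)/r)\,\nu_{r'}.$$
The spectrum of $\mu_y$ lies in $Z_{C_0/r}$, and $\|h_y\|_2^2\le Cr^j\nu_r(y)$. Thus (4.1) gives
$$\int h_y\,d\mu_y\le C(r/r')^{b/2}\sqrt{\nu_r(y)}\,\|\mu_y\|.\tag{4.2}$$
Integrate in $y$ and use $\nu_r(y)\le C(1+|x-y|/r)^{n+1}\nu_r(x)$. This proves (a).

In case (b), the spectrum of $h_y^2$ lies in $\{|v\cdot\zeta|\le(C_1+1)/r\}$. So $h_y^2$ equals its convolution along $v$ with a kernel bounded by $C/r$. On $H'=H\cap v^\perp$, the function $\tilde h(x)=\sup_th_y(x+tv)$ therefore satisfies
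$$\|\tilde h\|_{L^2(H')}^2\le Cr^{-1}\|h_y\|_2^2\le Cr^{j-1}\nu_r(y).$$
The projection of $\mu_y$ on $H'$ is positive, and its Fourier transform is the restriction of that of $\mu_y$. Apply (4.1) on $H'$ to this measure and $\tilde h$. We obtain (4.2) with $b'$ in place of $b$, and conclude as before. $\square$

**Theorem 4.2.** *$S(j,b)$ holds for all $j\le n$ and all $b>d$.*

**Proof.** We use induction on $j$, the case $j\le d$ being trivial. Let $j>d$ and $\theta=1/(p(p+1))$. We show that $S(j-1,b')$ and $S(j,b)$, with $b'<b$, imply $S(j,b-\theta(b-b')/2)$. Iteration from $b=j$ then finishes the induction. Only large $R$ need be considered.

By compactness, some component $P$ of $M|_H$ has $|D^pP|$ bounded below by a positive constant. For $\xi\in H\cap Z_1\cap B(0,R)$ put $a_i=|D^iP(\xi)|$, so that $a_0\le(2R)^{p-1}$. Let $\rho_t=R^{1-1/p+t\theta}$ for $t=1,\dots,p+1$.

The largest index $i$ maximizing $a_i\rho_t^i$ is nondecreasing in $t$. It is positive because $a_p\rho_t^p>a_0$. Hence it takes the same value $i$ at some $t$ and $t+1$. With $\rho=\rho_t$,
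$$a_{i-1}\le\rho a_i,\qquad a_l\le(R^\theta\rho)^{i-l}a_i\quad(l>i).\tag{4.3}$$
Choose a partial derivative $Q$ of $P$, of order $i-1$, with $|\nabla Q(\xi)|\ge a_i/C$. For a large number $L$ to be fixed, choose $v$ from a finite net of unit vectors within $1/L$ of the direction of $\nabla Q(\xi)$. The labels $(t,Q,v)$ divide the frequencies into Borel classes, whose number is bounded in terms of $L$.

Let $\xi$ and $\xi+\zeta$ belong to one class, with $|\zeta|\le2R^\theta\rho/L$. We may assume that $a_i$ is larger at $\xi$. By (4.3), $|Q|\le\rho a_i$ at both points, and the Taylor terms of $Q$ beyond the linear one total at most $Ca_i|\zeta|/L$. Therefore
$$|v\cdot\zeta|\le C(\rho+|\zeta|/L).\tag{4.4}$$

Let $g$ be the Fourier projection of $\mu*\varphi_{1/R}$ on one class, and let $\nu=|g|^2$. The spectrum of $\nu$ lies in the closure of the difference set of the class. By (4.4), Lemma 4.1(b) applies to
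$$r=1/(\rho L^l),\qquad r'=r/L,\qquad0\le l<J:=\lfloor\theta\log R/\log L\rfloor-1,$$
with $C_1$ independent of $L$. Use Lemma 4.1(a) once above and once below this range of scales. Then
$$I(1/R)\le C(R/L^J)^{b/2}(CL^{b'/2})^JI(1).$$
Fix $L$ so large that the constant inside the power is at most $L^{(b-b')/4}$. We get $I(1/R)\le CR^{b/2-\theta(b-b')/4}I(1)$. Finally $I(1)\le C\|g\|_2\|\mu\|$, while
$$\|g\|_2^2=\int\bar g\,(\mu*\varphi_{1/R})\le\int|g|*\varphi_{1/R}\,d\mu\le CI(1/R).$$
Divide by $\|g\|_2$ and sum over the classes. $\square$

**Corollary 4.3.** *Let $O$ be open, $0\le\chi\in C_c^\infty(O)$ and $b>d$. If $M\in\mathcal K$, and $\mu$ is a positive measure on $O$ of mass at most one with $M_l(\partial)\mu=0$ for all $l$, then*
$$\|(\chi\mu)*\varphi_{1/R}\|_2^2\le CR^b\qquad(R\ge1),$$
*with $C$ independent of $M$ and $\mu$.*

**Proof.** Put $\rho=R^\varepsilon$ with $\varepsilon$ small. For $\xi\notin Z_\rho$, take the largest component of $M(\xi)$ and test its equation with $\chi e^{-i\xi\cdot x}$. Leibniz' rule gives
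$$|\widehat{\chi\mu}(\xi)|\le C\rho^{-1}\max_{1\le|\beta|\le p}|\widehat{(\partial^\beta\chi)\mu}(\xi)|.$$
Iterate this, and do the same with $x^\beta\chi$ in place of $\chi$. It follows that the derivatives of $\widehat{\chi\mu}$ of order at most $n+1$ are $O(R^{-n})$ outside $Z_\rho$.

Let $f=(\chi\mu)*\varphi_{1/R}$. Take an even smooth cutoff $\psi$, with bounded derivatives, equal to one near $Z_\rho$ and supported in $Z_{C_0\rho}$. The real function $g$ with $\hat g=(1-\psi)\hat f$ satisfies $|g|\le Cw$. So $f_1=f-g+Cw$ dominates $f$, has bounded integral, and has spectrum in $Z_{C_0\rho}\cap B(0,R)$.

For a small constant $c$ and any $b'>d$, Theorem 4.2 and scaling give
$$\|f\|_2^2\le C\|f_1*\varphi_{c/R}\|_2^2\le C\rho^nR^{b'}.$$
Choose $b'+n\varepsilon\le b$. $\square$

## 5. Changing Derivatives on Sets of Low Dimension.

Consider a finite positive measure $\lambda$ and a bounded Borel mapping $M:\mathbb R^n\to\mathcal E$ such that
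$$\Big|\int\langle M,D^pu\rangle\,d\lambda\Big|\le\int\sum_{i<p}|D^iu|\,d\lambda\qquad(u\in C_c^\infty).\tag{5.1}$$
Given a translate of the $L$-adic grid, let $Q_t(x)$ be its cube of side $L^{-t}$ containing $x$, for $t\ge0$. Write $M_Q$ for the $\lambda$-mean of $M$ over $Q$, and put $M_t(x)=M_{Q_t(x)}$. Cubes of measure zero are ignored.

**Lemma 5.1.** *Let $0<s<j\le n$, let $\mathcal K\subset\mathcal E\setminus\mathcal M_{j-1}$ be compact, and let $\Lambda,\eta>0$. There are $L$ and $C$ with the following property. If (5.1) holds with $\|\lambda\|\le\Lambda$ and $|M|\le\Lambda$, there are a translate of the $L$-adic grid and a set $\Gamma$ with $\lambda(\mathbb R^n\setminus\Gamma)\le\eta$ such that*
$$\lambda(Q_T(x))\le CL^{n\,e(x)-sT}\qquad(x\in\Gamma,\ T\ge0),$$
*where $e(x)$ is the number of $t$ with $M_t(x)\notin\mathcal K$.*

**Proof.** Choose $s'\in(s,j)$ and an integer $L_0$ with $s''=(1-4n/L_0)s'>s$. Let $L$ be a large multiple of $L_0$. Call a child of $Q$ *inner* if its distance from $\partial Q$ is at least $1/L_0$ times the side of $Q$. Call $Q$ *regular* if
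$$\sum_{Q'\text{ inner}}\lambda(Q')^2\le L^{-s'}\lambda(Q)^2.$$
Apply Corollary 4.3 on the open unit cube with $d=n-j$ and $d<b<n-s'$. For large $L$, the solutions $\mu$ considered there satisfy
$$\sum_{Q'\text{ inner}}\mu(\overline{Q'})^2\le CL^{b-n}<L^{-s'}.\tag{5.2}$$
Fix such an $L$ with $2L^{-s''}\le L^{-s}$.

There is an integer $J$ such that a cube $Q$ of generation $t\ge J$ is regular whenever
$$M_Q\in\mathcal K,\qquad\int_Q|M_{t+J}-M_t|^2d\lambda\le\lambda(Q)/J.\tag{5.3}$$
Otherwise, take counterexamples with $J\to\infty$ and rescale them to probability measures on the unit cube. For a fixed test function $u$ supported inside it, (5.1) and (5.3) give $\int\langle M_Q,D^pu\rangle d\lambda=O(J^{-1/2}+L^{-J})$. A weak limit then solves the system for some member of $\mathcal K$, and it violates (5.2).

We now discard three sets, each of measure at most $\eta/3$.

First, orthogonality of martingale differences gives $\sum_t\int|M_{t+J}-M_t|^2d\lambda\le J\Lambda^3$. So outside one such set, the inequality in (5.3) fails for at most $C$ of the cubes $Q_t(x)$.

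Second, translate the grid by a uniform random vector in $[0,1)^n$. For fixed $x$, the events that $Q_{t+1}(x)$ is not inner are independent and have probability at most $2n/L_0$. By the law of large numbers and Fubini's theorem, some translate has the following property outside a second set: for all $T$, at most $4nT/L_0+C$ of these events occur before time $T$. We use this translate throughout.

Third, let $I_T(x)$ be the set of $t<T$ for which $Q_t(x)$ is regular and $Q_{t+1}(x)$ is inner. By the definition of regularity,
$$2^{-T}\prod_{t\in I_T(x)}L^{s'}\frac{\lambda(Q_{t+1}(x))}{\lambda(Q_t(x))}$$
is a nonnegative supermartingale. It is bounded by $C$ outside a third set.

On what remains, $|I_T|\ge(1-4n/L_0)T-C-e(x)$ and $\lambda(Q_T)\le C2^TL^{-s'|I_T|}$. The assertion follows. $\square$

The next corollary contains the dimension bound conjectured in [8].

**Corollary 5.2.** *Let $\mathcal A$ be a homogeneous linear differential operator of order $p$ with constant real coefficients and symbol $\mathbb A(\xi)$. Let $\mu=v|\mu|$ be a vector Radon measure with $\mathcal A\mu=0$ on an open set. If $E$ is Borel and $\dim E<j$, where $1\le j\le n$, then for $|\mu|$-almost every $x\in E$ the mapping $\xi\mapsto\mathbb A(\xi)v(x)$ vanishes on a subspace of dimension $n-j+1$.*

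**Proof.** Take a cutoff $\chi$. By Leibniz' rule, (5.1) holds with $\lambda$ the restriction of $|\mu|$ to the support of $\chi$, and $M(x)$ a small multiple of $\chi(x)\mathbb A(\cdot)v(x)$. Apply Lemma 5.1 with $\dim E<s<j$. By martingale convergence, $e(x)<\infty$ at almost every point where $M(x)$ is interior to $\mathcal K$. On each set $\Gamma\cap\{e\le e_0\}$, the measure $\lambda$ vanishes on $\mathcal H^s$-null sets. Since $\eta$, $\mathcal K$ and $\chi$ are arbitrary, the result follows. $\square$

From now on we write $\mathcal M=\mathcal M_{k-1}$.

**Definition 5.3.** A *move* at $A\in\mathcal E$ is a pair $(\Sigma,\Pi)$, where $\Sigma$ is a bounded open convex set containing $A$ and $\Pi$ is an open half-space, such that $\Sigma\cap\Pi$ meets $A+M^\perp$ for every $M\in\mathcal M$.

**Proposition 5.4.** *Let $\dim E<k$ and let $(\Sigma,\Pi)$ be a move at $A$. There is $\varepsilon>0$, called a margin of the move, with the following property. For each open cube $Q$ and each $\eta>0$ there are $u\in C^{p-1,1}$ and an open set $G$, with $E\cap Q\subset G\subset Q$, such that:*

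*(i) $|D^iu(x)|\le\eta\operatorname{dist}(x,\mathbb R^n\setminus Q)^2$ for all $x$ and all $i<p$;*

*(ii) $B(A+D^pu(x),\varepsilon)\subset\Sigma$ for almost every $x$;*

*(iii) $u$ is smooth on $G$, and $B(A+D^pu(x),\varepsilon)\subset\Sigma\cap\Pi$ for all $x\in G$.*

**Proof.** Translate so that $A=0$, and write $\Pi=\{\langle\ell,\cdot\rangle>c_0\}$ with $|\ell|=1$. If $c_0<0$, take $u=0$. Assume then $c_0\ge0$.

The set $\Sigma\cap\Pi$ is open and the unit vectors of $\mathcal M$ form a compact set. Hence there are $\varepsilon>0$, $c>c_0+4\varepsilon$ and a compact convex set $\Sigma_0\ni0$, with $\Sigma_0+B(0,4\varepsilon)\subset\Sigma$, such that each $M^\perp$ with $M\in\mathcal M$ meets $\Sigma_0\cap\{\langle\ell,\cdot\rangle\ge c\}$. The support function $h\ge0$ of $\Sigma_0$ therefore satisfies
$$h(t\ell-M)\ge ct-C\operatorname{dist}(M,\mathcal M)\qquad(t\ge0,\ M\in\mathcal E).\tag{5.4}$$

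Fix $s$ with $\dim E<s<k$, and $\beta\in(0,\varepsilon)$. Let $\mathcal U$ consist of the $u\in C_c^\infty$ with $|D^iu|<\beta$ for $i<p$ and $\operatorname{dist}(D^pu,\Sigma_0)<\varepsilon$. We claim that *if $X$ is compact and $\mathcal H^s_\infty(X)$ is small enough, then some $u\in\mathcal U$ has $\langle\ell,D^pu\rangle>c-\varepsilon$ on $X$.*

Suppose there is no such $u$. Separation in $C(X)$ gives a probability measure $\mu$ on $X$ with $\int\langle\ell,D^pu\rangle d\mu\le c-\varepsilon$ on $\mathcal U$. The inequalities defining $\mathcal U$ also define an open convex neighborhood of zero among all continuous fields $(v_0,\dots,v_p)$ vanishing at infinity. The Hahn–Banach and Riesz theorems thus provide tensor-valued measures $\tau_i$ with
$$\int\langle\ell,D^pu\rangle d\mu=\sum_{i\le p}\int\langle D^iu,d\tau_i\rangle,\qquad\int h(d\tau_p)+\beta\sum_{i\le p}\|\tau_i\|\le c-\varepsilon.$$
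Let $\lambda=\mu+\sum|\tau_i|$, whose mass is at most $\Lambda=1+c/\beta$. Write $\mu=t\lambda$ and $\tau_p=Y\lambda$. Then $M=t\ell-Y$ satisfies (5.1) and $|M|\le1$. The function $g=ct-h(Y)$ has $\int g\,d\lambda\ge\varepsilon$. By Jensen's inequality and (5.4), its mean over any cube $Q$ satisfies $g_Q\le C\operatorname{dist}(M_Q,\mathcal M)$.

Apply Lemma 5.1 with exceptional measure $\varepsilon/(4c)$ and
$$\mathcal K=\{M\mid|M|\le1,\ C\operatorname{dist}(M,\mathcal M)\ge\varepsilon/(2\Lambda)\}.$$
The maximal cubes with $g_Q<\varepsilon/(2\Lambda)$ contribute at most $\varepsilon/2$ to $\int g\,d\lambda$. So the complement $\Gamma_0$ of their union has $\mu(\Gamma_0)\ge\varepsilon/(2c)$, and $e=0$ on $\Gamma_0$. Consequently
$$\varepsilon/(4c)\le\lambda(X\cap\Gamma\cap\Gamma_0)\le C\mathcal H^s_\infty(X),$$
with $C$ independent of $X$. This proves the claim.

Enclose $E$ in an open set $G_\beta$ of sufficiently small content, exhaust $G_\beta$ by compact sets, and pass to a limit. We obtain $u_\beta\in C^{p-1,1}$ with $|D^iu_\beta|\le\beta$ for $i<p$. Almost everywhere it has $\operatorname{dist}(D^pu_\beta,\Sigma_0)\le\varepsilon$, and almost everywhere on $G_\beta$ it has $\langle\ell,D^pu_\beta\rangle\ge c-\varepsilon$.

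Take a locally finite smooth partition of unity $\{\chi_i\}$ on $Q$, with compact supports, and put $\tilde u=\sum\chi_iu_{\beta_i}$. For small enough $\beta_i$, (i) holds with $\eta/2$, and $D^p\tilde u$ differs from $\sum\chi_iD^pu_{\beta_i}$ by at most $\varepsilon$. Let $G$ be the open set of $x\in Q$ that belong to $G_{\beta_i}$ whenever $x\in\operatorname{supp}\chi_i$.

Finally take such a partition $\{\chi_i'\}$ on $G$, and put $u=\tilde u+\sum\chi_i'(\tilde u_i-\tilde u)$, where the $\tilde u_i$ are mollifications of $\tilde u$. If these are fine enough, (i) holds, and the terms of $D^pu$ containing derivatives of the $\chi_i'$ total at most $\varepsilon$. By convexity, $D^pu$ is within $3\varepsilon$ of $\Sigma_0$. The same bound holds for all partial sums, so $u\in C^{p-1,1}$. On $G$ the mapping $u$ is smooth and $\langle\ell,D^pu\rangle\ge c-3\varepsilon$. This gives (ii) and (iii). $\square$

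## 6. Construction of Singular Mappings.

Proposition 5.4 places the new derivative in $\Sigma\cap\Pi$ but does not say where. We therefore consider a game. At a position $A\in\mathcal E$ we choose a move $(\Sigma,\Pi)$, and an opponent chooses the next position in $\Sigma\cap\Pi$.

Our strategies may depend on the whole history and may stop. A strategy *stays in* a set if that set contains every $\Sigma$ it uses. A play *diverges* if it is infinite and its positions do not converge. Translations and positive homotheties carry moves to moves. We need a strategy that stays in a bounded set and makes every play diverge.

**Lemma 6.1.** *There is a nonempty compact convex set $K\subset\mathcal E$ such that $K\cap(A+M^\perp)\ne\{A\}$ for all $A\in K$ and $M\in\mathcal M$.*

**Proof.** The semialgebraic cone $\mathcal M$ has empty interior. It therefore lies in the zero set of a nonzero homogeneous polynomial $P$ on $\mathcal E$, of some degree $g\ge1$. For $|\beta|<g$ the function $P_\beta(M)=|M|^{1+|\beta|-g}\partial^\beta P(M)$ is positively homogeneous of degree one and smooth away from zero. So $C|M|\pm P_\beta(M)$ is convex for large $C$. Let $K$ be the set with support function
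$$h(M)=\sum_{|\beta|<g}\big(C|M|+|P_\beta(M)|\big).$$
It contains a ball, which settles the case $M=0$.

At a nonzero $M\in\mathcal M$, some $P_\beta$ vanishes with nonzero gradient. One convex summand of $h$ is then not differentiable at $M$, and hence neither is $h$. The same holds at $-M$. Thus neither of the faces of $K$ on which $\langle M,\cdot\rangle$ is extremal is a point. Every section of $K$ parallel to them contains a convex combination of these two faces. $\square$

Write $K^\varepsilon$ for the open $\varepsilon$-neighborhood of a compact convex set $K$. Call $A\in K$ *active in $K$*, with constant $c>0$, if for every $\varepsilon>0$ there is a strategy from $A$, staying in $K^\varepsilon$, whose plays all either diverge or stop at distance at least $c$ from $A$.

A homothety shows that a convex combination of points of $K$ is active whenever one of the points with positive weight is active.

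**Lemma 6.2.** *Let $K$ be compact and convex, and let $\Gamma\subset K$ be a closed set of active points. For each $A\in K$ and $\varepsilon>0$ there is a strategy from $A$, staying in $K^\varepsilon$, whose plays all either diverge or stop within $\varepsilon$ of $K\setminus\Gamma$.*

**Proof.** For $a\ge1$, let $\Gamma_a$ be the set of points active with constant $2^{-a}$. We keep an offset $e\in\mathcal E$ and counters $n_a$, all initially zero, and put $\varepsilon_a=2^{-a-n_a-3}\varepsilon$. At the start of each round the position $A$ satisfies $A-e\in K$.

If $A-e\notin\Gamma$, stop. Otherwise take the least $a$ with $\operatorname{dist}(A-e,\Gamma_a)<\varepsilon_a$, and change $e$ by less than $\varepsilon_a$ so that $A-e\in\Gamma_a$. Follow the strategy of that point for the tolerance $\varepsilon_a$, translated by $e$. If it stops, change $e$ by less than $\varepsilon_a$ so that the new position minus $e$ lies in $K$. Then increase $n_a$ by one and begin a new round.

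The changes of $e$ total at most $\varepsilon/2$, so we stay in $K^\varepsilon$. An endless round diverges.

Suppose that a play with infinitely many rounds converges. A round of index $a$ displaces the position by at least $2^{-a}$, so each $n_a$ is eventually constant. The points $A-e$ at the starts of the rounds converge to a point of $\Gamma$, which lies in some $\Gamma_a$. All late rounds then have index at most $a$, a contradiction. $\square$

**Lemma 6.3.** *Every point of the set $K$ in Lemma 6.1 is active in $K$.*

**Proof.** Suppose not. Then $K_0=K$ has an inactive extreme point $A_0$. Starting from $T_0=\emptyset$, we construct increasing sets $K_i=\operatorname{conv}(K\cup T_i)$, with $T_i$ compact, and points $A_i\in K\setminus T_i$ that are extreme and inactive in $K_i$.

Since $A_i$ is extreme, there is a slice $R_i=K_i\cap\{\ell_i<r_i\}$ containing $A_i$, with $\ell_i$ a linear functional of norm one, that misses $T_i$ and has diameter less than $2^{-i}$. For $i\ge1$ we also arrange that $R_i\subset\{\ell_{i-1}<r_{i-1}\}$. Fix $r_i'$ with $\ell_i(A_i)<r_i'<r_i$, and for $0<\varepsilon<r_i-r_i'$ put
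$$T=(K_i\setminus R_i)+B(0,\varepsilon),\qquad K'=\operatorname{conv}(K\cup T).$$
Then $K_i\subset K'\subset K_i+B(0,\varepsilon)$, and $\ell_i>r_i'$ on $T$.

Suppose that, for arbitrarily small $\varepsilon$, all points of $K'\cap\{\ell_i\le r_i'\}$ were active in $K'$. Lemma 6.2 would then make $A_i$ active in $K_i$, with constant $(r_i'-\ell_i(A_i))/2$. So for some $\varepsilon$ that set contains an inactive point. This point is a convex combination of inactive extreme points of $K'$, one of which has $\ell_i\le r_i'$ and hence lies in $K\setminus T$. Take it as $A_{i+1}$, and let $T_{i+1}=T$.

The sets $K\cap R_i$ decrease, so $A_i$ converges to some $A^*\in K$. Every other point of $K$ lies outside some $R_i$ and is therefore interior to $K_{i+1}$.

For each $M\in\mathcal M$, choose a point of $K\cap(A^*+M^\perp)$ other than $A^*$. About it take an open ball that lies in some $K_i$ and has positive distance from $A^*$. If $|M|=1$, this ball meets $A+M'^\perp$ for all $(A,M')$ near $(A^*,M)$. By compactness, finitely many of the balls serve for all $M\in\mathcal M$ and all $A$ near $A^*$.

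For large $i$ these balls lie in $K_i\setminus R_i$. Then $(K_i^\varepsilon,\{\ell_i>r_i'\})$ is a move at $A_i$ for every $\varepsilon>0$. So $A_i$ is active in $K_i$, a contradiction. $\square$

**Proof of Theorem 2.3(b).** By Lemma 6.3 we may take $\Gamma=K$ in Lemma 6.2. This gives a strategy, from some $A_0$, that stays in a bounded set and makes every play diverge.

We first prepare a mapping for the boundaries of cubes. For $Q=(-1,1)^n$ and $t_j=8^{-j}$, $j\ge1$, take smooth cutoffs $\psi_j$ with $|D^i\psi_j|\le Ct_j^{-i}$. Let $\psi_j$ equal one where $1-|x|_\infty=t_j$ and be supported where $t_j/2<1-|x|_\infty<2t_j$. With a unit vector $v\in\mathbb R^m$, put $b=\sum t_j^p\psi_jv$.

Then $b\in C^{p-1,1}$, it is smooth in $Q$, and it vanishes outside $Q$. For $z\in\partial Q$, the quantity $b(z-tz)/t^p$ equals $v$ at $t=t_j$ and zero at $t=3t_j$. By Taylor's formula, $b$ is singular at $z$ in the direction of the center. For any cube $Q$, let $b_Q$ denote a small multiple of the rescaled $b$.

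We now construct mappings $F_t$ and families $\mathcal Q_t$ of disjoint open dyadic cubes. Each $Q\in\mathcal Q_t$ carries a finite play ending at a position $A_Q$, the next move $(\Sigma_Q,\Pi_Q)$ of the strategy, and a positive $\eta_Q\le2^{-t}$ that is at most half a margin of this move. The mapping $F_t$ is smooth near $\overline Q$, with
$$|D^pF_t-A_Q|\le\eta_Q\quad\text{on }Q.$$
Start with a polynomial $F_0$ having $D^pF_0=A_0$, and with the unit lattice cubes.

For $Q\in\mathcal Q_t$, take $u_Q$ and $G_Q$ from Proposition 5.4 with $\eta\le2^{-t}$, and take $b_Q$ with $|D^pb_Q|\le\eta_Q$. Make both so small that
$$|D^i(u_Q+b_Q)|\le2^{-t}\delta_Q^2\qquad(i<p),$$
where $\delta_Q$ is the distance from $Q$ to the complement of its parent, and $\delta_Q=1$ if $t=0$. Put
$$F_{t+1}=F_t+\sum_{Q\in\mathcal Q_t}(u_Q+b_Q).$$
Then $D^pF_{t+1}\in\Sigma_Q$ almost everywhere on $Q$. On $G_Q$ the mapping $F_{t+1}$ is smooth and $D^pF_{t+1}\in\Sigma_Q\cap\Pi_Q$.

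Each $z\in G_Q$ thus gives a legal reply $A'=D^pF_{t+1}(z)$, with its next move and a number $\eta'$. On some neighborhood of $z$ in $G_Q$ we have $|D^pF_{t+1}-A'|\le\eta'$. The maximal closed dyadic cubes contained in one of these neighborhoods cover $G_Q$. Their interiors, each supplied with the corresponding data, are the children of $Q$ in $\mathcal Q_{t+1}$.

The derivatives $D^pF_t$ are uniformly bounded, so $F_t$ converges to some $F\in C^{p-1,1}$. For $Q\in\mathcal Q_t$ and $x\in\overline Q$,
$$|D^{p-1}(F-F_t-b_Q)(x)|\le2^{1-t}\operatorname{dist}(x,\mathbb R^n\setminus Q)^2.\tag{6.1}$$

Let $z\in E$. If $z$ lies on the boundary of one of the cubes, (6.1) shows that $F$ inherits the singularity of $b_Q$ at $z$.

Otherwise $z$ lies in a nested sequence of cubes $Q_t\in\mathcal Q_t$, whose positions $A_t$ form a divergent play. Let $r_t=\operatorname{dist}(z,\partial Q_t)$, so that $r_t\downarrow0$. By (6.1) and the bounds on $D^pb_{Q_t}$ and $D^pF_t-A_t$,
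$$[D^{p-1}F(z+r_th)-D^{p-1}F(z)]/r_t=A_th+O(2^{-t})\qquad(|h|\le1).$$
For some $h$ the right side has no limit. Thus $F$ is singular at $z$. $\square$

## 7. Convex Functions and Saddle Functions.

In this section $k=k(n,m,2)$. By Proposition 2.2,
$$k=\min\Big\{n,\Big\lceil\frac{m(n+1)}{m+2}\Big\rceil\Big\}\quad\text{if }m\ge2,\qquad k=\lceil n/2\rceil\quad\text{if }m=1.$$
For a closed proper convex function $f$, let $P_f=(I+\partial f)^{-1}$. We say that $f$ is *twice epi-differentiable at the parameter $z$* if it is twice epi-differentiable at $P_f(z)$ relative to $z-P_f(z)$, in the sense of [1, §2].

**Theorem 7.1.** *(a) For every $s>k$ there is a $G_\delta$ set $N$ with $\mathcal H^s(N)=0$ and the following property. For any closed proper convex functions $f_1,\dots,f_m$ on $\mathbb R^n$, there is a dense set of $z\in N$ at which every $P_{f_i}$ is differentiable and every $f_i$ is twice epi-differentiable at the parameter $z$.*

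*(b) If $\dim E<k$, there are strongly convex functions $f_1,\dots,f_m$ with Lipschitz gradients such that, at each parameter in $E$, at least one of them is not twice epi-differentiable.*

**Proof.** By [1, Theorem 2.2], $f$ is twice epi-differentiable at $x$ relative to $v\in\partial f(x)$ exactly when $\partial f$ is proto-differentiable there. The linear isomorphism $(x,v)\mapsto(x+v,x)$ carries the graph of $\partial f$ to that of $P_f$. Since $P_f$ is Lipschitz, the condition says that $P_f$ has all one-sided directional derivatives at $x+v$. Moreover $P_f=\nabla g$ with $g=(f+\frac12|\cdot|^2)^*$.

For (a), apply Theorem 2.3(a) to $(g_1,\dots,g_m)$. For (b), take $F=(F_1,\dots,F_m)$ from Theorem 2.3(b) and put $g_i=\frac14|\cdot|^2+\varepsilon F_i$. For small $\varepsilon$, the Hessian of $g_i$ lies between $\frac14I$ and $\frac34I$. Then $f_i=g_i^*-\frac12|\cdot|^2$ has Hessian between $\frac13I$ and $3I$, and $P_{f_i}=\nabla g_i$. $\square$

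Now let $L$ be a closed proper saddle function on $\mathbb R^{n'}\times\mathbb R^{n''}$, with $n'+n''=n$. For each $z=(z',z'')$, the function
$$L(x,y)+\tfrac12|x-z'|^2-\tfrac12|y-z''|^2$$
has a unique saddle point $(x,y)$, and $(v,u)=(z'-x,\,y-z'')$ belongs to $\partial L(x,y)$. We say that $L$ is *twice epi/hypo-differentiable at the parameter $z$* if it has this property at $(x,y)$ relative to $(v,u)$, in the sense of [1, §5].

**Theorem 7.2.** *Consider the sets in $\mathbb R^{n'}\times\mathbb R^{n''}$ that contain, for any $m$ closed proper saddle functions, a parameter at which all of them are twice epi/hypo-differentiable. The infimum of the Hausdorff dimensions of these sets is $k$.*

**Proof.** Let $f$ be the convex parent of $L$; every closed proper convex function arises in this way. By [1, (4.16)], $(v,u)\in\partial L(x,y)$ is equivalent to $(v,-y)\in\partial f(x,u)$. Hence $(x,u)=P_f(z',-z'')$.

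By [1, Theorem 5.2], $L$ is twice epi/hypo-differentiable at $(x,y)$ relative to $(v,u)$ exactly when $f$ is twice epi-differentiable at $(x,u)$ relative to $(v,-y)$. The assertion is therefore Theorem 7.1 after the reflection $(z',z'')\mapsto(z',-z'')$. $\square$

## References.

1. R.T. Rockafellar, "Generalized second derivatives of convex functions and saddle functions," Trans. Amer. Math. Soc. **322** (1990), 51–77.
2. R.T. Rockafellar, "Maximal monotone relations and the second derivatives of nonsmooth functions," Ann. Inst. H. Poincaré Anal. Non Linéaire **2** (1985), 167–184.
3. D. Preiss, "Differentiability of Lipschitz functions on Banach spaces," J. Funct. Anal. **91** (1990), 312–345.
4. M. Doré and O. Maleva, "A compact universal differentiability set with Hausdorff dimension one," Israel J. Math. **191** (2012), 889–900.
5. D. Preiss and G. Speight, "Differentiability of Lipschitz functions in Lebesgue null sets," Invent. Math. **199** (2015), 517–559.
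6. G. Alberti, M. Csörnyei and D. Preiss, "Differentiability of Lipschitz functions, structure of null sets, and other problems," Proc. Internat. Congress of Mathematicians (Hyderabad, 2010), vol. III, 1379–1394.
7. G. De Philippis and F. Rindler, "On the structure of $\mathcal A$-free measures and applications," Ann. of Math. **184** (2016), 1017–1039.
8. A. Arroyo-Rabasa, G. De Philippis, J. Hirsch and F. Rindler, "Dimensional estimates and rectifiability for measures satisfying linear PDE constraints," Geom. Funct. Anal. **29** (2019), 639–658.
9. R. Ayoush, "On finite configurations in the spectra of singular measures," Math. Z. **304** (2023).
10. J. Lindenstrauss, D. Preiss and J. Tišer, *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Princeton Univ. Press, 2012.
11. J.M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," Trans. Amer. Math. Soc. **303** (1987), 517–527.
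12. O. Debarre and L. Manivel, "Sur la variété des espaces linéaires contenus dans une intersection complète," Math. Ann. **312** (1998), 549–574.
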